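# SLOW LEARNING FROM NEIGHBORS: THE COST OF A ROYAL FAMILY WHEN OUTCOMES ARE NORMAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal showed that a Royal Family, a finite group observed by everyone, cannot prevent an infinite society from learning if experiments can deliver arbitrarily good news. We determine how far this guarantee can be made quantitative in their two-action model with normal outcomes, optimistic priors and symmetric local links of bounded degree.

Without a Royal Family, the time of an agent's last mistake has an exponential tail. With one, the tail is at least $\exp(-C\sqrt t)$ on every infinite connected network, and we find the order of its logarithm on each of them. On a $d$-dimensional lattice with local neighborhoods of size $K$, a family of size $r$ produces a tail of at least $t^{-dK/r-o(1)}$, so the expected number of mistakes is infinite when $r>dK$. This exponent is exact if $r\ge K$ and each royal observes at most one outsider, or if $r$ is large.

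Key Words: Royal Family, speed of learning, persistent agents, heavy tails, diffusion.

JEL Classification: D83, D85, O33.

## 1. Introduction

A promising technique is sometimes abandoned because a few prominent users had bad luck with it. If some other user has had very good results, she will continue with it, and her experience will eventually bring everyone back. The cost of the episode depends on how long this takes.

We study this delay in the model of Bala and Goyal (1998), henceforth BG. (Numbered references are to the July 1996 version of their paper.) Myopic agents choose repeatedly among actions and update their beliefs from the outcomes obtained by their neighbors. BG's Example 4.1 shows that five agents who are observed by everyone, a *Royal Family*, can lock an infinite society into an inferior action. Their Proposition 4.1 shows that lock-in disappears if the optimal action can generate unbounded positive information, as it does when outcomes are normal. Judged by the limit, the Royal Family is then harmless. We ask two questions:

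- Can this result be strengthened to say that the family is also harmless for the speed of learning, at least on some networks?
- Is the total expected loss of an agent finite?

We work with one safe action and one risky action whose outcomes are normal. The risky action is optimal, and every prior favors it. Apart from the links to the Royal Family, the network is symmetric, connected and of bounded degree.

The answer to the first question is negative on every infinite network of this kind. Let $T$ be the date of a given agent's last mistake. Without a Royal Family, $-\log \mathrm P(T>t)$ is of order $t$ (Proposition 3.1). With a family of any size, it is of order

$$\varphi(t)=\max_{\rho\ge1}\ \min\{\log V(\rho),\ t/\rho\},$$

where $V(\rho)$ counts the agents within $\rho$ local links of her (Theorem 3.1). This function is at most of order $\sqrt t$, which is attained on regular trees of degree at least three. On lattices it is of order $\log t$.

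The reason is that public bad news acts twice. It makes agents who never give up the risky action rare, so that the nearest one is far away. It also slows every step by which her influence travels. For the lower bound we construct a history in which a lucky friend keeps one royal experimenting while the rest of society watches that royal fail.

We then turn to networks of polynomial growth, with dimension $d$ and local neighborhoods of size $K$. For a family of size $r$ the tail is at least $t^{-dK/r-o(1)}$, so *the expected loss is infinite when $r>dK$, although learning is complete*. Under a restriction on the family's outside contacts, the loss is finite for $r\le dK$, and the exponent is exact for $r\ge K$ (Theorem 4.1). On the network of BG's own example, the tail is $t^{-3/5+o(1)}$, and three is the largest size of a family of adjacent agents for which the expected loss is finite. Under the conditions that give the exact exponent, a regular society of $n$ agents fails to learn with probability $n^{-K/r+o(1)}$ (Theorem 4.2).

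Two of our ingredients come from BG: a first-period shock from the Royal Family, and disjoint neighborhoods as independent chances to overcome it. Their argument needs only that each chance has positive probability. We need the size of this probability, against a family whose experiments depend on what its members observe. We obtain it from Gaussian isoperimetry.

The closest work on delay concerns sequential herding, where unbounded signals ensure eventual learning (Smith and Sørensen, 2000). Hann-Caruthers, Martynov and Tamuz (2018) show that the expected time to learn is nevertheless infinite with normal signals. Rosenberg and Vieille (2019) characterize when the expected number of wrong choices is finite. We borrow both measures of performance from these papers. There, as in Vives (1993), learning is slow because actions reveal little of the information behind them. Our agents see their neighbors' outcomes directly, and the heavy tail is created by the network.

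Huang, Strack and Tamuz (2024) bound the exponential rate of learning on finite networks in which signals arrive whatever agents do. Golub and Jackson (2010) and Mossel, Sly and Tamuz (2015) study how prominent agents affect the correctness of the limit under other learning rules. Banihashem, Hajiaghayi, Shin and Slivkins (2023) bound the probability that myopic experimenters with a common history fail to learn. We know of no earlier rates for BG's model in the presence of a Royal Family.

Section 2 sets out the model. Section 3 treats arbitrary networks, Section 4 derives the exact exponents, and Section 5 notes what remains open. The longer proofs are in the appendices.

## 2. The Model

**2.1 The Decision Problem.** There are two states, $\theta_0$ and $\theta_1$. Action $x_0$ is uninformative and pays $1/2$. Action $x_1$ yields a normal outcome with variance one, whose mean is $\nu>0$ in state $\theta_1$ and $-\nu$ in state $\theta_0$. It pays one if the outcome is positive and zero otherwise. The true state is $\theta_1$, and all probabilities are conditional on it. Agent $i$ has prior probability $\mu_i$ on $\theta_1$, and all priors lie in a fixed compact subset of $(1/2,1)$.

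**2.2 The Network.** The agents are the vertices of a connected undirected graph $G$, which is infinite except in Theorem 4.2. The *local neighborhood* $\Gamma(i)$ consists of $i$ and the agents adjacent to her, and $|\Gamma(i)|\le K$. The Royal Family is a finite set $R$ of $r$ agents. Agent $i$ observes

$$N(i)=\Gamma(i)\cup R.$$

For $r\ge1$, let $\ell=\max_{j\in R}|\Gamma(j)\setminus R|$ be the largest number of outsiders that a royal observes. Then $1\le \ell\le K-1$.

We fix an agent $o$. Let $B(\rho)$ be the ball of radius $\rho$ around $o$ in $G$, and let $V(\rho)=|B(\rho)|$. For integers $\rho\ge1$ we have $\rho<V(\rho)\le K^\rho$.

**2.3 The Dynamics.** Let $\xi_{j,m}$ be the outcome of agent $j$'s $m$-th trial of $x_1$. These variables are independent and $\mathcal N(\nu,1)$. Put $W_j(n)=\sum_{m\le n}\xi_{j,m}$, and let $S_j(t)$ be the sum of the outcomes that $j$ has actually obtained by the end of period $t$.

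As in BG, agents apply Bayes' rule to the outcomes they see, draw no inference from choices, and maximize current expected payoff. Call an agent *active* when she chooses $x_1$. Agent $i$ is active in period $t+1$ exactly when

$$L_i(t)=b_i+\sum_{j\in N(i)}S_j(t)>0,\qquad b_i=\frac1{2\nu}\log\frac{\mu_i}{1-\mu_i}. \tag{2.1}$$

Ties have probability zero. We have $0<b_i\le\bar b$ for some $\bar b$, so everyone is active in period 1. An agent is *persistent* if she is active in every period.

Let $T_i$ be the last period in which $i$ is inactive, with $T_i=0$ if she is persistent and $T_i=\infty$ if she is inactive infinitely often. Write $T=T_o$, and let $M\le T$ be the number of periods in which $o$ is inactive. Her total expected loss is proportional to $\mathrm E[M]$. Our infinite societies satisfy the hypotheses of BG's Proposition 4.1, so every $T_i$ is almost surely finite.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the society and on $o$, but never on $t$. In Lemmas 3.1, 4.1 and 4.2 and in Theorem 4.2 they depend only on $\nu,\bar b,K$ and $r$.

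We repeatedly use the exponential maximal inequality. If $Z$ is a random walk from zero with $\mathcal N(-\delta,1)$ steps and $\delta>0$, then

$$\mathrm P\big(\sup_n Z(n)>x\big)\le e^{-2\delta x},\qquad x\ge0. \tag{2.2}$$

## 3. The Speed of Learning

Recovery from bad news requires a source of new information and time for that information to travel. The next two lemmas bound these separately. The first is proved in Appendix B.

**Lemma 3.1** ▷ *Let $r\ge1$. A given set of $n$ agents contains no persistent agent with probability at most $Cn^{-c}$.*

**Lemma 3.2** ▷ *For integers $1\le\rho\le ct$,*

$$\mathrm P\big(T>t\text{ and }B(\rho)\text{ contains a persistent agent}\big)\le Ce^{-ct/\rho}.$$

*If $r=0$, the bound can be replaced by $Ce^{-ct}$.*

**Proof:** Let $D_k=\sup_{n\ge0}(\nu n/2-W_k(n))\ge 0$. These variables are independent, and (2.2) gives $\mathrm E[e^{\nu D_k/2}]\le2$. Suppose that $j\in\Gamma(i)$. By period $n\ge T_j$, agent $j$ has made at least $n-T_j$ trials, so

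$$L_i(n)>\nu(n-T_j)/2-\sum_{k\in N(i)}D_k.$$

It follows that

$$T_i\le T_j+1+\frac2\nu\sum_{k\in N(i)}D_k. \tag{3.1}$$

For each $p\in B(\rho)$, fix a shortest path from $p$ to $o$. Let $A_p$ be the union of the local neighborhoods of its agents other than $p$, so that $|A_p|\le K\rho$. If $p$ is persistent, summing (3.1) along the path gives

$$T\le\rho+\frac2\nu\Big(\rho\sum_{k\in R}D_k+K\sum_{k\in A_p}D_k\Big).$$

If $\rho\le t/3$ and $T>t$, one of the two terms in parentheses exceeds $\nu t/6$. By Markov's inequality and a union bound over $p$, this has probability at most

$$2^re^{-\nu^2t/(12\rho)}+K^\rho\,2^{K\rho}e^{-\nu^2t/(12K)}.$$

The second term is at most $e^{-ct}$ when $\rho/t$ is small enough. The first is absent if $r=0$. □

We first record the benchmark.

**Proposition 3.1** ▷ *If $r=0$, then $e^{-Ct}\le\mathrm P(M>t)\le\mathrm P(T>t)\le e^{-ct}$ for all large $t$.*

**Proof:** Suppose the first $t+1$ outcomes of each member of $\Gamma(o)$ are below $-\bar b$. This has probability at least $e^{-Ct}$, and it implies $M>t$.

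For the upper bound, take every third agent on a shortest path from $o$ to an agent at distance $\rho$. This gives at least $\rho/3$ members of $B(\rho)$ with disjoint neighborhoods. Such an agent $i$ is persistent if the walks $W_k$, $k\in\Gamma(i)$, never become negative. These events are independent, with probabilities bounded away from zero. Thus $B(\rho)$ contains no persistent agent with probability at most $e^{-c\rho}$. Now apply Lemma 3.2 with $\rho=\lfloor ct\rfloor$. □

Recall that $\varphi(t)=\max_{\rho\ge1}\min\{\log V(\rho),t/\rho\}$, where $\rho$ runs over integers. The bounds on $V$ give $c\log t\le\varphi(t)\le\sqrt{t\log K}$ for large $t$.

**Theorem 3.1** ▷ *Let $r\ge1$. For every infinite society of Section 2 and all large $t$,*

$$e^{-C\varphi(t)}\le\mathrm P(M>t)\le\mathrm P(T>t)\le e^{-c\varphi(t)}. \tag{3.2}$$

*In particular, $\mathrm P(M>t)\ge e^{-C\sqrt t}$ on every such network. Both tails are $e^{-\Theta(\sqrt t)}$ if $V$ grows exponentially, and $t^{-\Theta(1)}$ if it grows polynomially.*

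The intuition for the lower bound is as follows. Suppose that a royal obtains poor outcomes for $s$ periods, while an outsider whom she observes does well enough to keep her experimenting. This has probability $e^{-O(s)}$. Everyone sees the poor outcomes, but only a bounded number of agents see the good ones.

The resulting public evidence discourages all but a fraction $e^{-cs}$ of the population. It therefore typically clears a ball with $\log V(\rho)\le cs$. Afterwards each agent needs to see of order $s$ new trials before she resumes, so recovery takes of order $s\rho$ periods.

The friend matters. To deliver the same evidence in a single period would require an event of probability $e^{-\Theta(s^2)}$.

**Proof:** The lower bound is proved in Appendix A. For the upper bound, let $\rho$ attain the maximum in the definition of $\varphi(t)$. Then $V(\rho)\ge e^{\varphi(t)}$ and $t/\rho\ge\varphi(t)\to\infty$. Lemmas 3.1 and 3.2 give $\mathrm P(T>t)\le Ce^{-c\varphi(t)}$, and the factor $C$ is absorbed for large $t$. □

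## 4. The Size of the Royal Family

When the tail is a power law, its exponent decides whether the expected loss is finite. We now compute this exponent, using two conditions.

> **(P)** For some $d$, we have $c\rho^d\le V(\rho)\le C\rho^d$ for all $\rho\ge1$, and $|\Gamma(i)|=K$ for all but finitely many agents.
>
> **(O)** Either $\min\{r,\ell\}=1$ or $r>2\ell K$.

Condition (P) covers lattices and their finite modifications, and it forces $d\ge1$. Condition (O) limits the family's outside contacts. It holds if each royal observes at most one outsider. It also holds for every placement of a family with $r>2K(K-1)$.

**Theorem 4.1** ▷ *Let $r\ge1$ and assume (P).*

*(a) For all large $t$,*

$$\mathrm P(M>t)\ge t^{-dK/r}e^{-C\sqrt{\log t}}.$$

*Hence $\mathrm E[M]=\infty$ whenever $r>dK$.*

*(b) If (O) holds and $r\ge K$, then for all large $t$,*

$$\mathrm P(T>t)\le t^{-dK/r}e^{-c\sqrt{\log t}}.$$

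*(c) If (O) holds, each of $\mathrm E[M]$ and $\mathrm E[T]$ is finite if and only if $r\le dK$.*

Neither the exponent nor the threshold depends on the priors or on the precision $\nu$ of the outcomes.

To see where the exponent comes from, suppose that the family's first outcomes sum to $-x$. This has probability roughly $e^{-x^2/2r}$. A local neighborhood offsets it with probability roughly $e^{-x^2/2K}$, so the nearest such neighborhood is at a distance of about $e^{x^2/2dK}$. Setting this distance equal to $t$ gives $t^{-dK/r}$. The main work is to show that, under the hypotheses of (b), no longer history does more damage.

**Example.** Take the integer line with $R=\{1,\dots,r\}$. Here $d=1$, $K=3$ and $\min\{r,\ell\}=1$, so the expected loss is finite exactly when $r\le3$. BG's Example 4.1 has $r=5$, and with normal outcomes both tails are $t^{-3/5+o(1)}$. On the infinite version of the eight-neighbor grid in their Section 6, any family of 19 or more makes the expected loss infinite.

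The theorem rests on two estimates, which hold in finite and infinite societies alike.

**Lemma 4.1** ▷ *Let $r\ge1$ and let $A$ be a set of $n\ge2$ agents. With probability at least $c\,n^{-K/r}e^{-C\sqrt{\log n}}$, every $i\in A$ has $L_i(1)\le0$.*

**Proof:** Put $x=K\nu+\sqrt{2K\log(2n)}$. Each sum $\sum_{k\in\Gamma(i)\setminus R}\xi_{k,1}$ has mean at most $K\nu$ and variance at most $K$, so it exceeds $x$ with probability at most $1/(2n)$. With probability at least $1/2$, none of the sums with $i\in A$ exceeds $x$.

Independently, $\sum_{j\in R}\xi_{j,1}\le-x-\bar b$ with probability $1-\Phi\big((x+\bar b+r\nu)/\sqrt r\big)$, where $\Phi$ is the standard normal distribution function. The claim follows from the standard bound

$$1-\Phi(z)\ge c\,(1+z)^{-1}e^{-z^2/2},\qquad z\ge0. \tag{4.1}$$

□

**Lemma 4.2** ▷ *Let $r\ge 1$, assume (O), and put $\beta=\min\{1,K/r\}$. Let $A$ be a set of $n\ge2$ agents, each with $|\Gamma(i)|=K$. Then $A$ contains no persistent agent with probability at most $C\,n^{-\beta}e^{-c\sqrt{\log n}}$.*

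The proof is in Appendix B. Its key observation is that a royal experiments only while the family's accumulated bad news is offset by her prior and by the outsiders she observes. The bad news is therefore bounded, up to a constant, by the luck of those outsiders plus a single period's shock. A distant agent can meet the shock with the first outcomes of her whole neighborhood, and match the outsiders' luck with her own later outcomes.

**Proof of Theorem 4.1:** Choose $\rho_0$ with $R\subset B(\rho_0)$, and apply Lemma 4.1 to $A=B(t+\rho_0)$. An agent's belief does not change in a period when everyone she observes is inactive. By induction, on the event of the lemma we have $L_i(s)\le0$ for all $i\in B(t+\rho_0+1-s)$ and $1\le s\le t+1$. Thus $M>t$. This proves the bound in (a), and its sum over $t$ diverges when $r>dK$.

Now assume (O). Let $\rho=\lfloor t/\log^2t\rfloor$, and apply Lemma 4.2 to the members of $B(\rho)$ with $|\Gamma(i)|=K$. For large $t$ there are at least $c\rho^d$ of them. Lemma 3.2 contributes a further $Ce^{-c\log^2t}$. Powers of $\log t$ can be absorbed by reducing $c$, so

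$$\mathrm P(T>t)\le t^{-d\beta}e^{-c\sqrt{\log t}}$$

for large $t$. This proves (b). If $r\le dK$, then $d\beta\ge1$ and the bound is summable. Together with (a) and $M\le T$, this proves (c). □

The same estimates apply to finite societies, where learning is incomplete if some $T_i$ is infinite. Without a Royal Family this has probability exponentially small in the number of agents, by BG's argument with disjoint neighborhoods. Their footnote 25 reports simulations in which the probability is substantial with a family, and tends to rise with its size. The following result gives the asymptotic dependence.

**Theorem 4.2** ▷ *Consider a connected society of $n>r$ agents with $|\Gamma(i)|=K$ for all $i$. Suppose that $r\ge K$ and (O) holds. Then*

$$c\,n^{-K/r}e^{-C\sqrt{\log n}}\le\mathrm P(\text{learning is incomplete})\le C\,n^{-K/r}e^{-c\sqrt{\log n}}.$$

**Proof:** Let $A$ be the whole society. On the event of Lemma 4.1, nobody is active after period 1. Conversely, if some agent is persistent, then (3.1) and connectedness make every $T_i$ finite almost surely. The upper bound therefore follows from Lemma 4.2. □

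## 5. Concluding Remarks

Unbounded positive information protects a society from permanent lock-in. In the normal model studied here, this guarantee cannot be improved to an exponential rate on any network with a Royal Family. On a lattice with a large family it cannot even be improved to a finite expected loss.

When $r<K$ or (O) fails, Theorem 3.1 still gives polynomial bounds on lattices, but we have not determined the exact exponent. Other outcome distributions and one-way local links also remain to be studied.

## Appendix A

**Proof of the lower bound in Theorem 3.1:** Choose a royal $j^*$ adjacent to an agent $i^*\notin R$, and let $J=R\cup\Gamma(i^*)$. Call the agents outside $J$ *ordinary*. Since $G$ is undirected, no ordinary agent observes $i^*$. Choose $\rho_0$ such that $N(k)\subset B(\rho_0)$ for all $k\in J$.

By (2.2) there is $D>0$ with $\mathrm P(\inf_nW_k(n)<-D)\le1/(4K)$. Set

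$$v=K(4\nu+1)+1,\qquad v'=|J|(v+1)+KD,$$

and fix an integer $\gamma\ge2$ with $v(\gamma-1)\ge v+v'+1$. Let $s\ge\bar b$ and $\rho>\rho_0$ be integers satisfying

$$V(\rho)e^{-2\nu s}\le1/4. \tag{A.1}$$

Consider the event on which the following hold.

1. Every ordinary $k\in B(\rho)$ has $W_k(n)\le2\nu n+s$ for all $n$, and every ordinary $k\in\Gamma(j^*)$ has $W_k(n)\ge-D$ for all $n$.
2. The first $s$ outcomes of $i^*$ lie in $[v',v'+1]$.
3. All other outcomes $\xi_{k,m}$ with $k\in J$ and $m\le\gamma s$ lie in $[-v-1,-v]$.

By (2.2) and (A.1), the first requirement has probability at least $1/2$. The other two are independent of it, and they confine $|J|\gamma s$ outcomes to fixed intervals. The event thus has probability at least $e^{-Cs}$. We work on this event.

*Step 1: the bad news is produced.* Both $i^*$ and $j^*$ observe $i^*$. If $i^*$ has been active in periods $1,\dots,n$, where $1\le n<s$, then each of them has

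$$L(n)>v'n-|J|(v+1)n-KD\ge0.$$

Hence both are active in periods $1,\dots,s$.

For $q\le\rho$, let $\sigma_q$ be the first period in which an ordinary member of $B(q)$ makes her $(2s+1)$-th trial. Let $\sigma^*$ be the first period in which a member of $J$ makes her $(\gamma s+1)$-th trial. These times may be infinite, and $\sigma_q$ is nonincreasing in $q$. At any date $n<\min\{\sigma_q,\sigma^*\}$, every ordinary $k\in B(q)$ has $S_k(n)\le(4\nu+1)s$. At such a date the only positive outcomes obtained in $J$ are among the first $s$ outcomes of $i^*$.

*Step 2: recovery cannot start inside $J$.* We claim that $\sigma^*\ge\sigma_{\rho_0}$. Otherwise some $k\in J$ is active in period $\sigma^*<\sigma_{\rho_0}$ after making $\gamma s$ trials. At least $(\gamma-1)s$ of her outcomes were at most $-v$. Therefore

$$L_k(\sigma^*-1)\le\bar b+K(4\nu+1)s+(v'+1)s-v(\gamma-1)s\le0,$$

which is a contradiction.

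*Step 3: recovery from outside is slow.* Let $\rho_0\le q<\rho$, and let $k\in B(q)$ be ordinary. By Step 2, $\sigma_{q+1}\le\sigma^*$. Agent $k$ observes $j^*$ but not $i^*$. So for $s\le n<\sigma_{q+1}$, Step 1 gives

$$L_k(n)\le\bar b-vs+K(4\nu+1)s\le0.$$

She thus makes at most $s$ trials by the end of period $\sigma_{q+1}$. Hence $\sigma_q\ge\sigma_{q+1}+s$, and consequently $\sigma^*\ge\sigma_{\rho_0}>(\rho-\rho_0)s$.

Whether or not she is ordinary, agent $o$ makes at most $\gamma s$ trials in the first $(\rho-\rho_0)s$ periods. We conclude that

$$\mathrm P\big(M\ge(\rho-\rho_0-\gamma)s\big)\ge e^{-Cs}. \tag{A.2}$$

*Step 4: choice of parameters.* Let $\rho$ be the largest integer strictly below $t/\varphi(t)$. Then $t/\rho>\varphi(t)$, so the definition of $\varphi$ gives $\log V(\rho)\le\varphi(t)$. Take $s=\lceil(3+1/\nu)\varphi(t)\rceil$.

Both $\varphi(t)$ and $t/\varphi(t)$ tend to infinity. For large $t$, therefore, $s\ge\bar b$, condition (A.1) holds, and $\rho-\rho_0-\gamma\ge t/(2\varphi(t))$. Now (A.2) yields $\mathrm P(M>t)\ge e^{-C\varphi(t)}$. □

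## Appendix B

We prove Lemmas 3.1 and 4.2 together. Let $\mathbb G$ be the law of a countable family of independent standard normal variables, let $\|\cdot\|$ be the Euclidean norm, and let $U=\{h:\|h\|\le1\}$. We use two standard facts about a set $F$ that is closed in the product topology.

> **(G1)** If $\mathbb G(F)\ge1/2$, then $\mathbb G(F+sU)\ge\Phi(s)$ for all $s\ge0$.
>
> **(G2)** If $F=-F$ and $\|h\|<\infty$, then $\mathbb G(F+h)\ge e^{-\|h\|^2/2}\,\mathbb G(F)$.

The first is the Gaussian isoperimetric inequality (Borell, 1975). The second follows from the Cameron–Martin formula and Jensen's inequality (see Bogachev, 1998). Since $U$ is compact in the product topology, $F+sU$ is closed.

*Step 1: measuring the luck of the court.* Let $H$ be the set of agents outside $R$ who are adjacent to a royal. We call $R\cup H$ the *court*. It has at most $rK$ members. Put

$$a=\Big(-\sum_{j\in R}\xi_{j,1}\Big)^+,\qquad \kappa_0=\frac{r\ell}{r+\ell}.$$

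If $\min\{r,\ell\}=1$, then $\kappa_0<1$. Fix $\varepsilon\in(0,\nu/2]$ so small that $\nu'=\nu+(1+2r)\varepsilon$ satisfies $\nu'\le2\nu$ and, when $\min\{r,\ell\}=1$, also $\kappa_0\nu'\le\nu-\varepsilon$.

Call a sequence $z$ *typical* if

$$\Big|\sum_{m\le n}z_m-\nu n\Big|\le C_0+\varepsilon n\quad\text{for all }n.$$

A typical sequence satisfies $z_m\ge-2C_0-2\varepsilon m$. By the strong law, we can choose $C_0$ so that $rK$ independent sequences of outcomes are all typical with probability at least $1/2$.

Collect the court's outcomes, other than the royals' first ones, in an array $\zeta$. Thus $\zeta_{j,m}=\xi_{j,m+1}$ for $j\in R$, and $\zeta_{j,m}=\xi_{j,m}$ for $j\in H$. Let $y$ be the Euclidean distance from $\zeta$ to the set of arrays with typical rows. Then $y$ is independent of $a$, and (G1) gives

$$\mathrm P(y>s)\le e^{-s^2/2}. \tag{B.1}$$

In Steps 2 to 4 we hold all the court's outcomes fixed, with $y<\infty$. The distance is attained by compactness, so we can write $\zeta=z+h$, where $z$ has typical rows and $\|h\|=y$.

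For $j\in R$, let $g_{j,m}$ be the $m$-th largest of the numbers $|h_{j,1}|,|h_{j,2}|,\dots$. Define

$$g_m=\sum_{j\in R}g_{j,m},\qquad u_m=\max_{j\in R}\sum_{i\in\Gamma(j)\setminus R}|h_{i,m}|,\qquad y_m^2=\sum_{j\in R}g_{j,m}^2+\sum_{i\in H}h_{i,m}^2.$$

Then $\sum_my_m^2=y^2$. By the Cauchy–Schwarz inequality,

$$g_m^2\le r\sum_{j\in R}g_{j,m}^2,\qquad u_m^2\le\ell\sum_{i\in H}h_{i,m}^2,\qquad \frac{g_m^2}{r}+\frac{u_m^2}{\ell}\le y_m^2. \tag{B.2}$$

*Step 2: two bounds on the public bad news.* Let $X(t)=-\sum_{j\in R}S_j(t)$, so that $X(1)\le a$. We claim that for all $n\ge1$, *whatever the outcomes outside the court*,

$$X(n+1)\le C+a+\sum_{m\le n}\sum_{j\in R}(g_{j,m}-\nu/2)^+, \tag{B.3}$$

$$X(n+1)\le\max\Big\{a,\ C+g_1+\sum_{m\le n}u_m+\ell\nu'n\Big\}. \tag{B.4}$$

For (B.3), suppose that royal $j$ has made $n'\le n$ trials after her first. The negative of their sum is at most $C_0+\sum_{m\le n'}(g_{j,m}-\nu/2)$. Summing over $j$ gives the claim.

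For (B.4), note that $X(n+1)\le a$ if no royal is active in periods $2,\dots,n+1$. Otherwise let $s+1$ be the last of these periods in which some royal $j$ is active. Since $L_j(s)>0$,

$$X(s)<\bar b+\sum_{i\in\Gamma(j)\setminus R}S_i(s)\le\bar b+\ell C_0+\ell(\nu+\varepsilon)n+\sum_{m\le n}u_m.$$

In period $s+1$, each active royal draws an entry of her row of $\zeta$ with index at most $n$. So $X$ rises by at most $g_1+r(2C_0+2\varepsilon n)$. It then stays constant through period $n+1$, and (B.4) follows.

*Step 3: the good luck needed to offset the bad news.* Fix $k\in\{1,\dots,K\}$. We construct nonnegative numbers $w_0,w_1,\dots$, depending only on $k$ and the court's outcomes, such that

$$w_0\ge a,\qquad X(n+1)\le C+\sum_{m=0}^nw_m+(\nu-\varepsilon)n\quad(n\ge1), \tag{B.5}$$

$$\frac{w_0^2}{k}+\sum_{m\ge1}w_m^2\le\frac{a^2}{k}+\kappa y^2+C(1+y). \tag{B.6}$$

The constant $\kappa$ will depend only on $r,\ell$ and $k$. It will satisfy

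$$\kappa<\max\{1,r/K\}\qquad\text{if (O) holds and }k=K. \tag{B.7}$$

We begin with $w_0$ and $w_1$. Let $\lambda\in(0,1]$ be a weight to be chosen below, and put

$$\eta=1-\lambda,\qquad f=g_1+\lambda u_1,\qquad Z=\eta a+f,\qquad \Delta=1+(1-\eta^2)k.$$

We claim that there are $w_0\ge a$ and $w_1\ge0$ with

$$w_0+w_1\ge Z,\qquad \frac{w_0^2}k+w_1^2\le\frac{a^2}k+\frac{f^2}\Delta. \tag{B.8}$$

If $a<kZ/(k+1)$, take $w_1=Z/(k+1)$ and $w_0=kw_1$. Then $w_0^2/k+w_1^2=Z^2/(k+1)$. Since $\eta^2k+\Delta=k+1$, Cauchy–Schwarz gives $Z^2\le(k+1)(a^2/k+f^2/\Delta)$, as required.

Otherwise take $w_0=a$ and $w_1=(Z-a)^+$, so that $kw_1\le a$. If $w_1>0$, then $w_1=f-\lambda a\le f-\lambda kw_1$. Thus $w_1\le f/(1+\lambda k)$. Since $(1+\lambda k)^2\ge1+2\lambda k\ge\Delta$, (B.8) holds in this case too.

By (B.2) and Cauchy–Schwarz, the last term in (B.8) satisfies

$$f^2/\Delta\le\kappa_1y_1^2,\qquad\text{where }\kappa_1=(r+\lambda^2\ell)/\Delta. \tag{B.9}$$

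It remains to choose $\lambda$ and the later terms.

*Case 1: $\min\{r,\ell\}=1$.* Take $\lambda=r/(r+\ell)$, so that $\lambda\ell=\lambda^2\ell+\eta^2r=\kappa_0$. For $m\ge2$ put $w_m=\lambda u_m+\eta g_m$.

If $X(n+1)\le a$, the inequality in (B.5) is immediate. Otherwise, adding $\eta$ times (B.3) to $\lambda$ times (B.4) gives

$$X(n+1)\le C+Z+\sum_{m=2}^nw_m+\kappa_0\nu'n.$$

This implies (B.5), by (B.8) and the choice of $\varepsilon$.

By (B.2) and Cauchy–Schwarz, $w_m^2\le\kappa_0y_m^2$ for $m\ge2$. So (B.6) holds with $\kappa=\max\{\kappa_0,\kappa_1\}$. Finally,

$$\kappa_1=\frac{\kappa_0+(1-\eta^2)r}{1+(1-\eta^2)k}$$

is an average of $\kappa_0$ and $r/k$ with strictly positive weights. Since $\kappa_0<1$, (B.7) follows.

*Case 2: $\min\{r,\ell\}>1$.* Take $\lambda=1$, and put

$$q=\sum_{j\in R}\sum_{m\ge2}g_{j,m}^2,\qquad n_0=\Big\lceil\frac{g_1+q/(2\nu)}{\ell\nu'}\Big\rceil.$$

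Let $w_m=u_m+\ell\nu'$ for $2\le m\le n_0+1$, and let $w_m=0$ for larger $m$.

For $n\le n_0+1$, (B.5) follows from (B.4) and (B.8). For larger $n$, use (B.3) and the inequality $(x-\nu/2)^+\le x^2/(2\nu)$ to get

$$X(n+1)\le C+a+g_1+q/(2\nu)\le C+w_0+\ell\nu'n_0.$$

This again gives (B.5).

Using $\nu'\le2\nu$ and (B.2), we have

$$\sum_{m\ge2}w_m^2\le2\sum_{m\ge2}u_m^2+2(\ell\nu')^2n_0\le2\sum_{m\ge2}u_m^2+2\ell q+C(1+y)\le2\ell\sum_{m\ge2}y_m^2+C(1+y).$$

So (B.6) holds with $\kappa=\max\{2\ell,(r+\ell)/(k+1)\}$. If $r>2\ell K$ and $k=K$, both entries are less than $r/K$. This proves (B.7).

*Step 4: the probability of persistence.* Let $i$ be an agent whose local neighborhood is disjoint from the court, and take $k=|\Gamma(i)|$. Let $C_1$ be $KC_0$ plus the constant in (B.5). Consider three independent events:

1. $\sum_{j\in\Gamma(i)}\xi_{j,1}>w_0$.
2. For each $j\in\Gamma(i)\setminus\{i\}$, the sequence $(\xi_{j,m+1})_{m\ge1}$ is typical.
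3. The sequence $(\xi_{i,m+1}-w_m-C_1\mathbf 1_{\{m=1\}})_{m\ge1}$ is typical.

On their intersection, $i$ is persistent. Indeed, $L_i(1)>w_0-a\ge0$. Suppose that she has been active through period $n+1$, where $n\ge1$. The later trials of each other member of $\Gamma(i)$ sum to at least $-C_0$, however many have been made. Hence, by (B.5),

$$L_i(n+1)>\sum_{m=0}^nw_m+(\nu-\varepsilon)n+C_1-KC_0-X(n+1)\ge0.$$

We now bound the three probabilities. Write $\omega^2=\sum_{m\ge1}w_m^2$. By (4.1), the first event has probability at least $c(1+w_0)^{-1}e^{-w_0^2/2k}$. The second has probability at least $1/2$. The set of typical sequences is symmetric about the mean, so by (G2) the third has probability at least $\frac12e^{-(\omega+C_1)^2/2}$.

From (B.6) and $w_0\ge a$ we get $\omega\le C(1+y)$ and $w_0\le a+C(1+y)$. Using (B.6) once more, the intersection has probability at least $1/Q_k$, where

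$$Q_k=C(1+a)\exp\Big(\frac{a^2}{2k}+\frac{\kappa y^2}2+Cy\Big)\ge1. \tag{B.10}$$

*Step 5: many independent chances.* Let $A$ be a set of $n$ agents. We may assume that $n$ is large. At most $rK^2$ local neighborhoods meet the court, and each local neighborhood meets at most $K^2$ local neighborhoods. We can therefore select at least $cn$ members of $A$ whose local neighborhoods are disjoint from one another and from the court.

Given the court's outcomes, the events of Step 4 for these agents are independent. Let $Q$ be the largest $Q_k$ among them. By Fubini's theorem,

$$\mathrm P(A\text{ contains no persistent agent})\le\mathrm E\big[e^{-cn/Q}\big]\le\mathrm P\big(Q>n/\log^2n\big)+e^{-c\log^2n}. \tag{B.11}$$

In all cases $Q\le Ce^{C(a^2+y^2)}$. Both $a$ and $y$ have Gaussian tails, so $\mathrm E[Q^\delta]\le C$ for some $\delta>0$. Markov's inequality in (B.11) proves Lemma 3.1.

Under the hypotheses of Lemma 4.2, $Q=Q_K$. We have $\beta/K\le1/r$ and $\sqrt{\log Q}\le C(1+a+y)$. Hence, for small enough $\delta>0$,

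$$Q^\beta e^{\delta\sqrt{\log Q}}\le C\,(1+a)\exp\Big(\frac{a^2}{2r}+\frac{\nu a}2\Big)\cdot\exp\Big(\frac{\beta\kappa y^2}2+Cy\Big).$$

The two factors are independent. On $(0,\infty)$ the density of $a$ is a constant times $\exp(-x^2/2r-\nu x)$, so the first factor has finite mean. By (B.7), $\beta\kappa<1$, so (B.1) shows that the second has finite mean as well. Markov's inequality now gives

$$\mathrm P(Q>x)\le Cx^{-\beta}e^{-\delta\sqrt{\log x}}\qquad(x\ge1).$$

Substituting $x=n/\log^2n$ in (B.11) proves Lemma 4.2. □
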